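# Higher Order Conditions and Sharp Convergence Rates for a Scholtes-type Regularization of Cardinality Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Scholtes-type regularization near a possibly degenerate local minimum of a cardinality constrained problem. Bucher and Schwartz proved local convergence under a Mangasarian–Fromovitz-type condition and a second order condition for all multipliers. We show that growth of any finite order $q$ and a constraint qualification of any finite order $\ell$ suffice, and that all nearby exact or inexact KKT points then converge with the optimal exponent $1/(q+\ell-1)$. For analytic data, strict minimality is the only assumption needed. Under the original assumptions, the error of exact KKT points is at most linear in the regularization parameter.

## 1 Introduction

The subject of this article is the problem
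$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,\quad \|x\|_0\le\kappa, \tag{1.1}$$
where $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$, $\|x\|_0$ counts the nonzero entries of $x$, and $\kappa\in\{1,\dots,n-1\}$. A typical application is the selection of a portfolio with few assets [3].

Auxiliary variables turn (1.1) into a continuous program with orthogonality constraints [10, 14]. This program needs its own constraint qualifications, among them the Mangasarian–Fromovitz-type condition CC-MFCQ [11]. Following Scholtes [27], one can relax the orthogonality constraints by a parameter $t>0$ and compute KKT points as $t\downarrow0$. Their limits are stationary under CC-MFCQ [7].

Bucher and Schwartz [9, Theorem 4.5] analysed this method near a strict local minimum $x^*$. They assume CC-MFCQ and positivity of the Hessian of the Lagrangian on the critical cone for every multiplier. They prove that KKT points exist in a fixed ball around $x^*$, and their proof shows that all of them converge to $x^*$. No rate is given. The difficulty lies in controlling *all* KKT points, since global minima over the ball converge by compactness.

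Later, Lämmel and Shikhman [20] traced KKT points of a modified regularization, including saddle points, under linear independence, strict complementarity and second order nondegeneracy. Stationarity of limit points of related methods is studied in [8, 17], and refined second order conditions are given in [21, 28]. For nonlinear programs, Anitescu [2] showed that MFCQ and quadratic growth make a minimum an isolated stationary point. For complementarity constraints, Ralph and Wright [24] estimated the distance of regularized solutions under second order conditions. Phạm studied higher order growth for semialgebraic functions [22] and the determination of unconstrained minima by Taylor polynomials [23]. We know of no result that controls all KKT points of the Scholtes-type regularization when CC-MFCQ or quadratic growth fails.

Our main result, Theorem 4.2, allows both to fail. Let $f$ grow with order $q$ on the feasible set, and let a constraint qualification of order $\ell$ hold. For sufficiently smooth data, every $\varepsilon$-KKT point in a fixed ball then satisfies
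$$\|x-x^*\|\le C\,(t+\varepsilon)^{1/(q+\ell-1)},$$
with no coupling between $t$ and $\varepsilon$. The assumptions of [9] are a special case of $q=2$, $\ell=1$. The exponent is optimal for all $q$ and $\ell$, and no weaker condition on the derivatives of $f$ up to order $q$ at a local minimum guarantees convergence. For subanalytic constraints, no constraint qualification is needed. Finally, we obtain the rate $O(t)$ under a second order condition weaker than that of [9]. If the cardinality constraint is active, the non-strict form of this condition is necessary for that rate.

Section 2 introduces approximate KKT points and the constraint qualification. Section 3 compares objective values at such points with the growth of $f$. The convergence results and examples are in Section 4.

We use the following notation. The Euclidean norm is $\|\cdot\|$, $B_r(x)$ is the open ball, $e$ is the vector of ones and $\circ$ is the componentwise product. The positive part of a vector $z$ is $z_+$, and $z_J$ is its subvector with indices in $J$. The columns of $\nabla g$ are the gradients $\nabla g_i$. The functions $f,g,h$ are at least $C^1$, and $q,\ell$ are positive integers.

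## 2 Approximate KKT Points and Constraint Qualifications

In this section we estimate the infeasibility and the multipliers of approximate KKT points. Put
$$X=\{x\mid g(x)\le0,\ h(x)=0\},\qquad \Sigma=\{x\mid\|x\|_0\le\kappa\},\qquad\mathcal X=X\cap\Sigma .$$
We fix $x^*\in\mathcal X$ and write $S=\operatorname{supp}(x^*)$, $I_g=\{i\mid g_i(x^*)=0\}$ and
$$\rho(x)=\|x-x^*\|,\qquad v(x)=\max\{\operatorname{dist}(x,\Sigma),\ \|g(x)_+\|_\infty,\ \|h(x)\|_\infty\}.$$

For $t\ge0$, the regularized program NLP($t$) is to minimize $f(x)$ over $Z(t)=\{(x,y)\in\mathbb R^{2n}\mid c^t(x,y)\le0\}$, where
$$c^t(x,y)=\big(g(x),\ h(x),\ -h(x),\ -y,\ y-e,\ n-\kappa-e^Ty,\ x\circ y-te,\ -x\circ y-te\big).$$
NLP(0) is the continuous reformulation. We have $x\in\mathcal X$ if and only if $(x,y)\in Z(0)$ for some $y$, and one may take the indicator vector $y(x)$ of the zero entries of $x$. Let $y^*=y(x^*)$.

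The next definition is a one-sided form of the complementary approximate KKT conditions of [1].

**Definition 2.1.** Let $\varepsilon\ge0$. A point $(x,y)$ is an *$\varepsilon$-KKT point* of NLP($t$) if there is $w\ge0$ such that
$$\big\|\nabla_{(x,y)}\big(f+w^Tc^t\big)(x,y)\big\|\le\varepsilon,\qquad c_j^t(x,y)\le\varepsilon,\qquad w_jc_j^t(x,y)\ge-\varepsilon\quad\forall j .$$

For $\varepsilon=0$ these are the KKT points. Note that the last condition also applies to the equations. In the order of the constraints, we write $w=(\lambda,\mu^+,\mu^-,\alpha,\beta,\nu,\eta^+,\eta^-)$ and set
$$\mu=\mu^+-\mu^-,\qquad\eta=\eta^+-\eta^-,\qquad\gamma=\eta\circ y,\qquad\omega=(\lambda,\mu,\gamma).$$
Subtracting $\min\{\mu_i^+,\mu_i^-\}$ from both numbers preserves Definition 2.1, so we assume $\mu^+\circ\mu^-=0$. For any $\omega=(\lambda,\mu,\gamma)\in\Omega:=\mathbb R^m_+\times\mathbb R^p\times\mathbb R^n$, let
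$$L_0(x,\omega)=\lambda^Tg(x)+\mu^Th(x)+\gamma^Tx,\qquad L(x,\omega)=f(x)+L_0(x,\omega).$$
An $\varepsilon$-KKT point satisfies, for all $i$,
$$\|\nabla_xL(x,\omega)\|\le\varepsilon,\qquad|\eta_ix_i-\nu-\alpha_i+\beta_i|\le\varepsilon, \tag{2.1}$$
$$\alpha_iy_i\le\varepsilon,\qquad\beta_i(1-y_i)\le\varepsilon,\qquad\nu(e^Ty-n+\kappa)\le\varepsilon,\qquad\gamma_ix_i\ge-2\varepsilon. \tag{2.2}$$

**Lemma 2.2.** *There is a constant $C_0$ such that every $\varepsilon$-KKT point of NLP($t$) with $t\ge0$ and $\varepsilon\le1/(2n)$ satisfies:*

(a) $v(x)\le C_0(t+\varepsilon)$.

(b) $\|\lambda\circ g(x)\|_1+\|\gamma\circ x\|_1\le C_0(t+\varepsilon)(1+\|\omega\|)$.

(c) *If $\|x^*\|_0=\kappa$ and $x$ is sufficiently close to $x^*$, then $\|y-y^*\|\le C_0(t+\varepsilon)$.*

*Proof.* (a) Let $J=\{i\mid y_i\ge1/(2n)\}$. If $|J|<n-\kappa$, then
$$e^Ty<(n-\kappa-1)(1+\varepsilon)+\tfrac12\le n-\kappa-\varepsilon,$$
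which is impossible. Hence $|J|\ge n-\kappa$. Since $|x_i|\le2n(t+\varepsilon)$ for $i\in J$, the claim follows.

(b) Put $\Delta=(t+\varepsilon)(1+\|\omega\|)$. The first term is $O(\Delta)$ because $-\varepsilon\le\lambda_ig_i(x)\le\lambda_i\varepsilon$.

For $i\in J$, both $\gamma_ix_i$ and $\eta_ix_i=\gamma_ix_i/y_i$ are $O(\Delta)$. Thus (2.1) gives $\nu\le\beta_i+O(\Delta)$. It follows that $\nu(1-y_i)\le O(\Delta)$, by (2.2) if $y_i\le1$ and trivially otherwise. Therefore
$$\nu\sum_{i\notin J}y_i=\nu(e^Ty-|J|)+\sum_{i\in J}\nu(1-y_i)\le O(\Delta).$$
For $i\notin J$ we have $|y_i|\le1/2$, and so $\beta_i\le2\varepsilon$. By (2.1) and (2.2),
$$\gamma_ix_i=y_i\eta_ix_i\le\nu y_i+3\varepsilon .$$
Hence $\sum_{i\notin J}\gamma_ix_i\le O(\Delta)$. Each summand is at least $-2\varepsilon$, so each is $O(\Delta)$. All constants depend only on $n$ and $m$.

(c) For $i\in S$ we have $|y_i|\le(t+\varepsilon)/|x_i|=O(t+\varepsilon)$. The other $n-\kappa$ entries are at most $1+\varepsilon$, and their sum is at least $n-\kappa-O(t+\varepsilon)$. So each of them equals $1+O(t+\varepsilon)$. ∎

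A point $x\in\mathcal X$ is *M-stationary* if the set
$$\Lambda(x)=\{\omega\in\Omega\mid\nabla_xL(x,\omega)=0,\ \lambda\circ g(x)=0,\ \gamma\circ x=0\}$$
is nonempty. *CC-MFCQ* holds at $x^*$ if $\omega=0$ is the only element of $\Omega$ with $\nabla_xL_0(x^*,\omega)=0$, $\lambda\circ g(x^*)=0$ and $\gamma\circ x^*=0$, see [11]. This is the standard MFCQ for the system $x\in X$, $x_i=0$ $(i\notin S)$. By compactness of the unit sphere, it yields $\sigma>0$ with
$$\|\nabla_xL_0(x,\omega)\|+\|\lambda\circ g(x)\|_1+\|\gamma\circ x\|_1\ge\sigma\|\omega\| \tag{2.3}$$
for all $x$ near $x^*$ and all $\omega\in\Omega$. We now let this estimate degenerate at a polynomial rate.

**Definition 2.3.** *CC-MFCQ of order $\ell$* holds at $x^*$ if there is $\sigma>0$ such that
$$\rho(x)\|\nabla_xL_0(x,\omega)\|+\|\lambda\circ g(x)\|_1+\|\gamma\circ x\|_1+v(x)\|\omega\|\ge\sigma\rho(x)^\ell\|\omega\| \tag{2.4}$$
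for all $x$ near $x^*$ and all $\omega\in\Omega$.

Multiplying (2.3) by $\rho(x)\le1$ shows that CC-MFCQ implies the condition of order 1. The condition becomes weaker as $\ell$ increases. It is modelled on Kuo's criterion for sufficiency of jets [19], and for $\ell=1$ it is in the spirit of Gfrerer's directional conditions [15]. Ioffe's variational argument [16] turns it into an error bound.

**Lemma 2.4.** *If CC-MFCQ of order $\ell$ holds at $x^*$, there is $C>0$ with $\rho(x)^{\ell-1}\operatorname{dist}(x,\mathcal X)\le Cv(x)$ for all $x\neq x^*$ near $x^*$.*

*Proof.* Write $\rho=\rho(x)$ and $\theta=2^{-\ell}\sigma/3$. Choose $J$ with $|J|=n-\kappa$ and $\|x_J\|=\operatorname{dist}(x,\Sigma)$, and let
$$P(z)=\|(g(z)_+,h(z),z_J)\|.$$
Then $v\le P$ everywhere and $P(x)\le\sqrt{m+p+1}\,v(x)$. It suffices to show $\operatorname{dist}(x,\mathcal X)\le2P(x)/(\theta\rho^{\ell-1})$. If $P(x)\ge\theta\rho^\ell/2$, this follows from $x^*\in\mathcal X$.

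Otherwise, let $z$ minimize the coercive function $P(\cdot)+\theta\rho^{\ell-1}\|\cdot-x\|$. Then
$$P(z)\le P(x),\qquad\|z-x\|\le P(x)/(\theta\rho^{\ell-1})\le\rho/2 .$$
Suppose that $P(z)>0$. Then $P$ is differentiable at $z$ and $\|\nabla P(z)\|\le\theta\rho^{\ell-1}$. Moreover, $\nabla P(z)=\nabla_xL_0(z,\omega)$, where $\omega$ is the unit vector $(g(z)_+,h(z),z_J)/P(z)$ padded with zeros. At $(z,\omega)$, the left side of (2.4) is at most $\frac32\theta\rho^\ell+2P(z)\le\frac52\theta\rho^\ell$. The right side is at least $\sigma(\rho/2)^\ell=3\theta\rho^\ell$. This contradiction shows that $P(z)=0$, so $z\in\mathcal X$. ∎

We also need three facts about globally subanalytic sets and functions [12, 13]. This class contains the semialgebraic ones and the restrictions of analytic functions to compact balls.

- **(S1)** The class is closed under first order definitions, and in particular under differentiation. A globally subanalytic family of nonempty sets has a globally subanalytic selection.
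- **(S2)** A globally subanalytic function $u:(0,s_0)\to\mathbb R$ either vanishes near $0$ or has a convergent Puiseux expansion $u(s)=u_0s^b+\cdots$ with $u_0\ne0$. In the second case $su'(s)/u(s)\to b$ as $s\downarrow0$.
- **(S3)** (Łojasiewicz inequality.) Let $\varphi,\psi$ be continuous and globally subanalytic on a compact set, with $\psi^{-1}(0)\subseteq\varphi^{-1}(0)$. Then $|\varphi|\le C|\psi|^a$ for some $C>0$ and $a\in(0,1]$.

We call a function *subanalytic at $x^*$* if its restriction to some ball around $x^*$ is globally subanalytic. If $g,h$ have this property, (S3) gives $a\in(0,1]$ and $C>0$ with
$$\operatorname{dist}(x,\mathcal X)\le Cv(x)^a\quad\text{for all $x$ near }x^*. \tag{2.5}$$
For affine $g,h$ we can take $a=1$, by Hoffman's error bound on each $\kappa$-dimensional coordinate subspace containing $x^*$.

## 3 Higher Order Growth Conditions

In this section we introduce the condition that replaces the second order assumption. We then show that approximate KKT points cannot have objective values much above $f(x^*)$.

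**Definition 3.1.** Problem (1.1) has *growth of order $q$* at $x^*$ if there is $\sigma_0>0$ with $f(x)\ge f(x^*)+\sigma_0\rho(x)^q$ for all $x\in\mathcal X$ near $x^*$.

### 3.1 Relation to the Second Order Condition

Write $\Lambda=\Lambda(x^*)$ and $Q(\omega,d)=d^T\nabla^2_{xx}L(x^*,\omega)d$. The critical cone $\mathcal C$ consists of all $d$ with
$$\nabla f(x^*)^Td\le0,\quad\nabla g_i(x^*)^Td\le0\ \ (i\in I_g),\quad\nabla h(x^*)^Td=0,\quad|S\cup\operatorname{supp}(d)|\le\kappa .$$
The second order condition in [9, Theorem 4.5] reads
$$Q(\omega,d)>0\qquad\forall\omega\in\Lambda,\ \forall d\in\mathcal C\setminus\{0\}. \tag{3.1}$$

**Proposition 3.2.** *Let $f,g,h$ be $C^2$, and let $x^*$ be a local minimum of (1.1) satisfying CC-MFCQ and (3.1). Then growth of order 2 holds at $x^*$.*

*Proof.* Near $x^*$, the set $\mathcal X$ is the finite union of the sets $\{x\in X\mid x_i=0\ \forall i\notin U\}$ with $U\supseteq S$ and $|U|=\kappa$. On each of them, $x^*$ is a local minimum satisfying MFCQ, so it has a multiplier. Padded with zeros, this multiplier lies in $\Lambda$, and the corresponding critical cone lies in $\mathcal C$. The classical second order sufficient condition [6] gives quadratic growth on each set. ∎

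The converse fails, as Example 4.5 will show.

### 3.2 Objective Values at Approximate KKT Points

We begin with a constrained version of the Bochnak–Łojasiewicz inequality [4]. Its proof uses the same curve argument, see also [22, Lemma 4.1]. Two features are needed later. The factor $\|z-z^*\|$ absorbs Taylor remainders, and violated constraints do not enter the last sum, however large their multipliers are.

**Lemma 3.3.** *Let $\phi:B_R(z^*)\to\mathbb R$ and $c:B_R(z^*)\times\mathbb R^n\to\mathbb R^N$ be $C^1$ and globally subanalytic. There are $C,\delta>0$ such that*
$$\phi(z)-\phi(z^*)\le C\Big(\|z-z^*\|\,\|\nabla\phi(z)+\nabla_zc(z,y)w\|+\|\nabla_yc(z,y)w\|+\sum_jw_j\big(-c_j(z,y)\big)_+\Big)$$
*whenever $\|z-z^*\|<\delta$, $y\in[-2,2]^n$, $c(z,y)\le\delta e$ and $w\ge0$.*

*Proof.* Denote the bracket by $E(z,y,w)$ and suppose the claim is false. Then for every $s\in(0,R)$ there are $z$, $y\in[-2,2]^n$ and $w\ge0$ with
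$$\|z-z^*\|<s,\qquad c(z,y)\le se,\qquad E(z,y,w)<s\big(\phi(z)-\phi(z^*)\big).$$
By (S1) we can choose them as globally subanalytic functions of $s$. The function $u(s)=\phi(z(s))-\phi(z^*)$ is positive and tends to $0$. By (S2), $su'(s)/u(s)$ has a positive limit.

Write $c_j(s)=c_j(z(s),y(s))$. Applying (S2) componentwise, we find $K$ such that, for small $s$,
$$s\|z'(s)\|\le K\|z(s)-z^*\|,\qquad s\|y'(s)\|\le K,\qquad s|c_j'(s)|\le K|c_j(s)| .$$
Each $c_j$ has constant sign near $0$. If it is positive, then $c_j(s)\le s$ forces its leading exponent to be positive, so $c_j'(s)>0$. In every case,
$$-sc_j'(s)\le K(-c_j(s))_+ .$$
The chain rule now gives
$$su'=s(\nabla\phi+\nabla_zc\,w)^Tz'+s(\nabla_yc\,w)^Ty'-\sum_jw_j\,sc_j'\le KE\le Ksu .$$
Thus $su'/u\le Ks\to0$, a contradiction. ∎

Applied to Taylor polynomials, the lemma also gives information about smooth data that are not subanalytic.

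**Proposition 3.4.** *Let $f$ be $C^q$, and let $(x^k,y^k)$ be $\varepsilon_k$-KKT points of NLP($t_k$) with $t_k\to0$, $0<\rho_k:=\rho(x^k)\to0$ and $\varepsilon_k=o(\rho_k^q)$. Assume that*

(a) *$g,h$ are $C^{q+\ell-1}$ and the multipliers satisfy $\omega^k=O(\rho_k^{1-\ell})$, or*

(b) *$g,h$ are subanalytic at $x^*$.*

*Then $f(x^k)\le f(x^*)+o(\rho_k^q)$.*

*Proof.* Let $\hat f$ be the Taylor polynomial of $f$ of degree $q$ at $x^*$. In case (a), let $\hat g,\hat h$ be the Taylor polynomials of degree $q+\ell-1$. In case (b), let $\hat g=g$ and $\hat h=h$. In both cases, each of the functions
$$f-\hat f,\qquad\lambda_i^k(g_i-\hat g_i),\qquad\mu_i^k(h_i-\hat h_i)$$
has value $o(\rho_k^q)$ and gradient $o(\rho_k^{q-1})$ at $x^k$.

Let $\hat c$ be the *unrelaxed* constraint map $c^0$ with $g,h$ replaced by $\hat g,\hat h$. The maps $c^0$ and $c^{t_k}$ have the same derivatives, and $c^0\ge c^{t_k}$. At $(x^k,y^k)$, Definition 2.1 therefore gives
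$$\rho_k\|\nabla\hat f+\nabla_x\hat c\,w^k\|=o(\rho_k^q),\qquad\|\nabla_y\hat c\,w^k\|\le\varepsilon_k,\qquad w_j^k\hat c_j\ge-\varepsilon_k-o(\rho_k^q).$$
Also $\limsup_k\hat c_j(x^k,y^k)\le0$, and $y^k\in[-2,2]^n$ for large $k$. Lemma 3.3 yields $\hat f(x^k)-f(x^*)\le o(\rho_k^q)$, and the claim follows. ∎

## 4 Convergence Rates of the Scholtes-type Regularization

We first settle the existence of iterates and then prove the main theorem. After that we show its sharpness and determine when the rate is linear.

We call $x^*$ *attracting* if there is $r>0$ with the following property: whenever $t_k\downarrow0$, $\varepsilon_k\to0$ and $(x^k,y^k)$ are $\varepsilon_k$-KKT points of NLP($t_k$) with $x^k\in B_r(x^*)$, we have $x^k\to x^*$.

In the next lemma, (a) is the argument of [9, Theorem 4.3] and (b) is the penalty argument of [1]. The subanalytic case of (c) adapts an idea of [5].

**Lemma 4.1.**

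(a) *Let $\bar x\in\mathcal X$ and $f>f(\bar x)$ on $\mathcal X\cap\partial B_r(\bar x)$. For all small $t\ge0$, the function $f$ attains its minimum over $Z(t)\cap(\overline{B_r(\bar x)}\times\mathbb R^n)$. Every minimizer has $x\in B_r(\bar x)$ and is thus a local minimum of NLP($t$).*

(b) *For every $\varepsilon>0$, each local minimum of NLP($t$) is a limit of $\varepsilon$-KKT points of NLP($t$).*

(c) *Assume that CC-MFCQ holds at $x^*$, or that $g,h$ are affine, or that $g,h$ are subanalytic at $x^*$ and the standard MFCQ for $X$ holds there. Then every local minimum of NLP($t$) with $x$ near $x^*$ and $t>0$ small is a KKT point.*

*Proof.* (a) The set is compact and contains $(\bar x,y(\bar x))$. Suppose there were minimizers with $x^k\in\partial B_r(\bar x)$ for some $t_k\to0$. A limit point of $(x^k)$ would lie in $\mathcal X\cap\partial B_r(\bar x)$ and have value at most $f(\bar x)$, which is impossible.

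(b) Let $\bar z=(\bar x,\bar y)$ be the local minimum, and let $z^k$ minimize $f(x)+\|z-\bar z\|^2+k\|c^t(z)_+\|^2$ over a small closed ball around $\bar z$. Every limit point $z=(x,y)$ is feasible and satisfies $f(x)+\|z-\bar z\|^2\le f(\bar x)$. Hence $z^k\to\bar z$, and $z^k$ is interior for large $k$. Definition 2.1 then holds for large $k$ with $w=2k\,c^t(z^k)_+$.

(c) Under CC-MFCQ, the standard MFCQ holds at all points of $Z(t)$ with $x$ near $x^*$ and $t>0$ small [9, Theorem 4.2]. This gives the claim.

In the other cases, let $Y=\{y\mid0\le y\le e,\ e^Ty\ge n-\kappa\}$. For $x$ near $x^*$, the normal cone to $X\times Y$ is generated by the active constraint gradients. Apply the multiplier rule [26, Corollary 6.15] with $X\times Y$ as an abstract constraint. If a local minimum $(x,y)$ is not a KKT point, the qualification condition in this rule must fail. This means that there is $w\ge0$ with
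$$\nabla c^t(x,y)w=0,\qquad w\circ c^t(x,y)=0,\qquad e^T(\eta^++\eta^-)=1 .$$
Now use Lemma 3.3 with $z=(x,t)$, $z^*=(x^*,0)$, $\phi(z)=t$ and $c(z,y)=c^t(x,y)$. Its right side vanishes, so $t\le0$, a contradiction. ∎

We can now prove our main result.

**Theorem 4.2 (Local convergence at degenerate minima).** *Let $f$ be $C^q$, and let (1.1) have growth of order $q$ at $x^*$. Assume one of the following.*

(A) *$g,h$ are $C^{q+\ell-1}$ and CC-MFCQ of order $\ell$ holds at $x^*$. In this case put $\tau=q+\ell-1$.*

(B) *$g,h$ are subanalytic at $x^*$. In this case put $\tau=q/a$ with $a$ from (2.5), so that $\tau=q$ for affine constraints.*

*Then there are $r,T,C>0$ such that the following holds for all $t,\varepsilon\in[0,T]$.*

(a) *NLP($t$) has a local minimum with $x\in B_r(x^*)$. If $\varepsilon>0$, it has an $\varepsilon$-KKT point there. If $t>0$ and the assumption of Lemma 4.1(c) holds, it has a KKT point there.*

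(b) *Every $\varepsilon$-KKT point $(x,y)$ of NLP($t$) with $x\in B_r(x^*)$ satisfies*
$$\|x-x^*\|\le C(t+\varepsilon)^{1/\tau}. \tag{4.1}$$
*In particular, $x^*$ is attracting.*

(c) *If $\|x^*\|_0=\kappa$, these points also satisfy $\|y-y^*\|\le C(t+\varepsilon)$.*

*Proof.* We start with (b). If no such constants exist, the choices $r=T=1/k$ and $C=k$ give $\varepsilon_k$-KKT points $(x^k,y^k)$ of NLP($t_k$) with
$$0<\rho_k=\rho(x^k)\to0,\qquad t_k+\varepsilon_k=o(\rho_k^\tau). \tag{4.2}$$
By Lemma 2.2(a), $v(x^k)=o(\rho_k^\tau)$. Lemma 2.4 in case (A), or (2.5) in case (B), provides $\hat x^k\in\mathcal X$ with
$$\|\hat x^k-x^k\|=o(\rho_k^q). \tag{4.3}$$

In case (A) we have $\tau\ge\ell$. Inserting (2.1) and Lemma 2.2(a),(b) into (2.4), we get
$$\sigma\rho_k^\ell\|\omega^k\|\le\rho_k\big(\|\nabla f(x^k)\|+\varepsilon_k\big)+o(\rho_k^\ell)\big(1+\|\omega^k\|\big).$$
Hence $\omega^k=O(\rho_k^{1-\ell})$.

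Since $\tau\ge q$, Proposition 3.4 applies in both cases and gives $f(x^k)\le f(x^*)+o(\rho_k^q)$. By (4.3) and the local Lipschitz continuity of $f$,
$$f(\hat x^k)\le f(x^*)+o(\rho_k^q),\qquad\rho(\hat x^k)/\rho_k\to1 .$$
This contradicts growth of order $q$ and proves (b).

Statement (b) remains true when $r$ and $T$ are decreased. Since $x^*$ is a strict local minimum, (a) follows from Lemma 4.1 after decreasing first $r$ and then $T$. Part (c) is Lemma 2.2(c). ∎

If $x$ is M-stationary, then $(x,y(x))$ is a KKT point of NLP(0), with $\eta=\gamma$ and $\alpha,\beta,\nu$ equal to zero. The case $t=\varepsilon=0$ therefore shows that $B_r(x^*)$ contains no M-stationary point other than possibly $x^*$. This is a higher order counterpart of [2] and [9, Corollary 3.13].

For analytic data, strict minimality is all that is needed.

**Corollary 4.3.** *Let $f,g,h$ be real analytic near a local minimum $x^*$ of (1.1).*

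(a) *The point $x^*$ is attracting if and only if it is a strict local minimum. In that case the conclusions of Theorem 4.2 hold for some $\tau$.*

(b) *If the minimum is strict and $f,g,h$ are polynomials of degree at most $D\ge1$, one can take $\tau=\binom{\kappa-1}{\lfloor(\kappa-1)/2\rfloor}D^\kappa$, independently of $n$, $m$ and $p$.*

*Proof.* (a) At a strict local minimum, (S3) gives growth of some order $q$, and case (B) applies.

If the minimum is not strict, every ball around $x^*$ contains another local minimum $\bar x$. By Lemma 4.1(b), $(\bar x,y(\bar x))$ is the limit of a sequence of $\frac1k$-KKT points of NLP(0), with multipliers $w^k$. Choose $t_k\downarrow0$ with $t_k\|w^k\|\le1/k$. The same points are $\frac2k$-KKT points of NLP($t_k$), so $x^*$ is not attracting.

(b) Let $\Phi$ be the maximum of the polynomials $f-f(x^*)$, $g_i$ and $\pm h_i$. On each $\kappa$-dimensional coordinate subspace containing $x^*$, it is positive in a punctured neighbourhood of $x^*$. For such a maximum of polynomials of degree at most $D$ in $\kappa$ variables, Kollár [18, Theorem 4] proved that $\Phi\ge\sigma_1\rho^\tau$ near $x^*$, with some $\sigma_1>0$ and the stated $\tau$.

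Suppose a sequence as in (4.2) existed. Proposition 3.4 with $q=\tau$ and Lemma 2.2(a) would give $\Phi(x^k)\le o(\rho_k^\tau)$ and $\operatorname{dist}(x^k,\Sigma)=o(\rho_k^\tau)$. The projections of $x^k$ onto $\Sigma$ would then violate Kollár's bound. This proves (4.1), and the other conclusions follow as before. ∎

Next we show that growth of order $q$ is the weakest possible assumption on the derivatives of $f$ up to order $q$. For $q=2$, it is thus the optimal replacement for (3.1).

**Theorem 4.4 (Necessity of the growth condition).** *Let $f$ be $C^q$, let $x^*$ be a local minimum of (1.1), and assume (A) or (B). The following are equivalent.*

(a) *Growth of order $q$ holds at $x^*$.*

(b) *The point $x^*$ is attracting for every $C^q$ objective $\tilde f$ that has the same Taylor polynomial of degree $q$ at $x^*$ as $f$.*

*Under CC-MFCQ, the equivalence also holds if only exact KKT points are admitted in the definition of attraction.*

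*Proof.* If (a) holds, it also holds for $\tilde f=f+o(\rho^q)$, and Theorem 4.2 gives (b).

If (a) fails, there are $x^k\in\mathcal X$ with $\rho_k=\rho(x^k)>0$, $\rho_{k+1}\le\rho_k/3$ and
$$f(x^k)=f(x^*)+\delta_k\rho_k^q,\qquad0\le\delta_k\to0 .$$
Choose a smooth $\chi\ge0$ with support in $B_{1/2}(0)$ such that $\chi(0)=0$ and $\chi=1$ on $\partial B_{1/4}(0)$. Put
$$\tilde f(x)=f(x)+\sum_k\Big(\delta_k+\frac1k\Big)\rho_k^q\,\chi\Big(\frac{x-x^k}{\rho_k}\Big).$$
The summands have disjoint supports, and the derivatives of the sum of order $j\le q$ are $o(\rho(x)^{q-j})$. Hence $\tilde f$ is $C^q$ and has the same Taylor polynomial as $f$. Since $\tilde f\ge f$, the point $x^*$ is still a local minimum, and it is strict if it was strict before.

For large $k$, on $\mathcal X\cap\partial B_{\rho_k/4}(x^k)$ we have
$$\tilde f\ge f(x^*)+(\delta_k+1/k)\rho_k^q>\tilde f(x^k).$$
Fix such a $k$. By Lemma 4.1, the regularized programs for $\tilde f$ have $\varepsilon$-KKT points with $x\in B_{\rho_k/4}(x^k)$ for all $\varepsilon>0$ and all small $t>0$. Under CC-MFCQ they have exact KKT points there. These points stay at distance at least $3\rho_k/4$ from $x^*$. Every neighbourhood of $x^*$ contains such a ball, so (b) fails. ∎

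The exponent in case (A) cannot be improved for any $q$ and $\ell$, even for exact local minima of polynomial problems.

**Example 4.5.** Let $n=3$, $\kappa=2$, $x^*=(1,1,0)$, $\xi=x-x^*$ and $\zeta=2\xi_1+\xi_2$. Consider
$$f=\xi_2,\qquad g_1=-\xi_1,\qquad g_2=-\xi_1^q-\xi_2,\qquad g_3=\zeta^{\ell-1}(\xi_1^q-\xi_2)-\xi_3 .$$
Near $x^*$, the constraints $g_1,g_2\le0$ imply $\zeta\ge\max\{\xi_1,|\xi_2|\}$. So $\mathcal X$ is locally given by $\xi_3=0$, $\xi_1\ge0$ and $\xi_2\ge\xi_1^q$, and growth of order $q$ holds. The standard MFCQ for $X$ holds at $x^*$. CC-MFCQ holds for $\ell=1$. It fails for $\ell\ge2$, where $\nabla g_3(x^*)=(0,0,-1)^T$.

To verify CC-MFCQ of order $\ell$, suppose that the left side of (2.4) is $o(\rho^\ell)$ along a sequence with $x\to x^*$, $x\ne x^*$ and $\|\omega\|=1$. Then $v(x)$, $\xi_3$, $\gamma_1$, $\gamma_2$ and $\lambda_3g_3$ are $o(\rho^\ell)$, and eventually $\zeta\ge\rho/2$. The second entry of $\nabla_xL_0$ is
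$$-\lambda_2-\lambda_3\zeta^{\ell-1}+(\ell-1)\lambda_3\frac{g_3+\xi_3}{\zeta}+\gamma_2=o(\rho^{\ell-1}).$$
Hence $\lambda_2,\lambda_3\to0$. The other two entries give $\lambda_1,\gamma_3\to0$, contradicting $\|\omega\|=1$.

Now put $s=(2^{-\ell}t)^{1/(q+\ell-1)}$. For small $t$, the point with $\xi=(s,-s^q,t)$ and $y=y^*$ lies in $Z(t)$. The minimizers $(x^t,y^t)$ from Lemma 4.1(a), which are KKT points, therefore satisfy $-\xi_1^q\le\xi_2\le-s^q$. Thus
$$\|x^t-x^*\|\ge(2^{-\ell}t)^{1/(q+\ell-1)}.$$
For $q=2$ and $\ell=1$, condition (3.1) fails: with $\lambda=(0,1,0)$, $\gamma=0$ and $d=(1,0,0)$ we get $Q(\omega,d)=-2$.

Without (A) or (B), the theorem is false even for $C^\infty$ data.

**Example 4.6.** Let $n=2$, $\kappa=1$, $x^*=(1,0)$ and
$$f(x)=(x_1-1)^2,\qquad g(x)=\varphi(x_1-1)-x_2,$$
where $\varphi(s)=\exp(-s^{-2})\sin(1/s)$ and $\varphi(0)=0$. Growth of order 2 holds, and $\nabla g(x^*)\ne0$. Each point $(1+\frac1{2\pi k},0)$ is a strict local minimum satisfying CC-MFCQ. By Lemma 4.1, each is a limit of KKT points of NLP($t$) as $t\downarrow0$. So $x^*$ is not attracting.

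Under CC-MFCQ and quadratic growth, Theorem 4.2 gives the rate $O(\sqrt t)$. Our last result describes when it improves to $O(t)$. As in the directional sensitivity analysis of nonlinear programs [6, Chapters 4 and 5], only a part of the multiplier set matters. The curve used in part (b) comes from that theory.

If $\|x^*\|_0=\kappa$, write $\bar\gamma\preceq\gamma$ for $\|\bar\gamma\|_1\le\|\gamma\|_1$. If $\|x^*\|_0<\kappa$, let it mean $|\bar\gamma_i|\le|\gamma_i|$ for all $i$. At a local minimum satisfying CC-MFCQ, the set $\Lambda$ is nonempty and compact. Let $\Lambda_1$ be the subset on which $\|\gamma\|_1$ is minimal.

**Theorem 4.7 (Linear rate).** *Let $f,g,h$ be $C^2$, and let $x^*$ be a strict local minimum of (1.1) satisfying CC-MFCQ.*

(a) *Suppose that for every $d\in\mathcal C\setminus\{0\}$ and every $\omega\in\Lambda$ with $\gamma\circ d=0$ there is $\bar\omega\in\Lambda$ with $\bar\gamma\preceq\gamma$ and $Q(\bar\omega,d)>0$. This holds in particular under (3.1). Then there are $r,T,C>0$ such that every KKT point of NLP($t$) with $t\in(0,T]$ and $x\in B_r(x^*)$ satisfies $\|x-x^*\|\le Ct$.*

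(b) *Let $\|x^*\|_0=\kappa$ and $\psi(d)=\max_{\omega\in\Lambda_1}Q(\omega,d)$. If $\psi>0$ on $\mathcal C\setminus\{0\}$, then (a) applies. If $\psi(d)<0$ for some $d\in\mathcal C$, then for small $t>0$ there are KKT points $(x^t,y^t)$ with $x^t\to x^*$ and $\liminf_{t\downarrow0}\|x^t-x^*\|/\sqrt t>0$.*

*Proof.* (a) Suppose the claim is false. Then there are KKT points $(x^k,y^k)$ of NLP($t_k$) with $\rho_k=\rho(x^k)\to0$ and $0<t_k=o(\rho_k)$. By (2.1), (2.3) and Lemma 2.2(b), the multipliers $\omega^k$ are bounded. Lemma 2.2(b) and complementarity give
$$0\le\gamma_i^kx_i^k=O(t_k),\qquad\gamma_i^k\ne0\ \Rightarrow\ |x_i^k|\ge t_k. \tag{4.4}$$
Pass to a subsequence on which $\omega^k\to\omega$, $(x^k-x^*)/\rho_k\to d\neq0$, and $I=\operatorname{supp}(\lambda^k)$ is constant. Then $\omega\in\Lambda$.

We first show that $d$ is critical. Feasibility gives $\nabla h(x^*)^Td=0$ and $\nabla g_i(x^*)^Td\le0$ for $i\in I_g$, with equality for $i\in I$. Since $\operatorname{dist}(x^k,\Sigma)=o(\rho_k)$, we have $|S\cup\operatorname{supp}(d)|\le\kappa$. By (4.4), $\gamma_i^k=O(t_k)$ for $i\in S$ and $\gamma_i^kx_i^k/\rho_k\to0$ for $i\notin S$. Hence $\gamma\circ d=0$. Now $\nabla_xL(x^*,\omega)=0$ gives $\nabla f(x^*)^Td=0$, so $d\in\mathcal C$.

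Next, expand the equation $\nabla_xL(x^k,\omega^k)^Td=0$ around $x^*$. By the relations just obtained,
$$0=(\gamma^k)^Td+\rho_k\big(Q(\omega,d)+o(1)\big).$$
If $i\notin S$ and $d_i\ne0$, then $x_i^k$ eventually has the sign of $d_i$, so $\gamma_i^kd_i\ge0$. Thus $(\gamma^k)^Td\ge-O(t_k)$, and therefore
$$Q(\omega,d)\le0. \tag{4.5}$$

Finally, take $\bar\omega$ from the assumption. For large $k$ we have $\lambda^Tg(x^k)=0\ge\bar\lambda^Tg(x^k)$, and (4.4) gives $\gamma_ix_i^k\ge0$. Hence
$$L(x^k,\omega)-L(x^k,\bar\omega)\ge\sum_{i\notin S}\big(|\gamma_i|-|\bar\gamma_i|\big)|x_i^k|. \tag{4.6}$$
If $\|x^*\|_0<\kappa$, the right side is nonnegative. If $\|x^*\|_0=\kappa$, Lemma 2.2(c) gives
$$|x_i^k|\le t_k/y_i^k\le t_k+O(t_k^2)\qquad\forall i\notin S. \tag{4.7}$$
Together with (4.4), this bounds the right side of (4.6) from below by $t_k(\|\gamma\|_1-\|\bar\gamma\|_1)-O(t_k^2)\ge-o(\rho_k^2)$. By Taylor's theorem, the left side equals
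$$\tfrac12\rho_k^2\big(Q(\omega,d)-Q(\bar\omega,d)+o(1)\big).$$
So $Q(\omega,d)\ge Q(\bar\omega,d)>0$ in both cases, contradicting (4.5).

(b) The first assertion follows from the definition of $\preceq$. For the second, let $\psi(d)<0$ and $\Gamma=\min_{\omega\in\Lambda}\|\gamma\|_1$. The compact set $\{\omega\in\Lambda\mid Q(\omega,d)\ge0\}$ does not meet $\Lambda_1$. After multiplying $d$ by a small positive number, we therefore have
$$\max_{\omega\in\Lambda}\Big(\tfrac12Q(\omega,d)-\|\gamma\|_1\Big)=-\Gamma-b\qquad\text{for some }b>0 .$$
With all derivatives taken at $x^*$, this problem is the dual of the linear program
$$\begin{aligned}\min_u\ \nabla f^Tu+\tfrac12d^T\nabla^2f\,d\quad\text{s.t.}\quad&\nabla g_i^Tu+\tfrac12d^T\nabla^2g_i\,d\le0&&(i\in I_g),\\&\nabla h_i^Tu+\tfrac12d^T\nabla^2h_i\,d=0&&(i=1,\dots,p),\\&|u_i|\le1&&(i\notin S).\end{aligned}$$
So the linear program has a solution $u$ with value $-\Gamma-b$. Since $d_i=0$ for $i\notin S$, the curve $z(t)=x^*+\sqrt t\,d+tu$ satisfies
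$$\|g(z(t))_+\|+\|h(z(t))\|=o(t),\qquad z_i(t)=tu_i\ \ (i\notin S),$$
and $f(z(t))\le f(x^*)-(\Gamma+b)t+o(t)$.

By Robinson's theorem [25], MFCQ bounds the distance to the solution set of a system by a multiple of the residual, uniformly under small changes of the right-hand side. CC-MFCQ thus provides $\tilde z(t)=z(t)+o(t)$ in $X$ with $\tilde z_i(t)=tu_i$ for $i\notin S$. Then $(\tilde z(t),y^*)\in Z(t)$.

Let $(x^t,y^t)$ be minimizers as in Lemma 4.1(a) for a small ball around $x^*$. They are KKT points, and $x^t\to x^*$ because the minimum is strict. Comparison with $\tilde z(t)$ gives
$$f(x^t)\le f(x^*)-(\Gamma+b)t+o(t).$$
On the other hand, for $\bar\omega\in\Lambda_1$, Taylor's theorem and (4.7) give
$$f(x^t)\ge L(x^t,\bar\omega)-\bar\gamma^Tx^t\ge f(x^*)-K\rho(x^t)^2-\Gamma t-O(t^2)$$
with some $K>0$. Hence $K\rho(x^t)^2\ge bt-o(t)$. ∎

## 5 Conclusion

We extended the local convergence theorem of Bucher and Schwartz to minima with growth of any finite order and to constraints that are degenerate of finite order or subanalytic. The result covers all exact and inexact KKT points in a fixed neighbourhood. The exponent $1/(q+\ell-1)$ is optimal, and the growth condition is the weakest one that can be read off the Taylor polynomial of the objective. For analytic problems, the attracting local minima are exactly the strict ones.

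Under the original assumptions, and under a weaker second order condition, exact KKT points converge at the rate $O(t)$. Two questions about this rate remain open: a matching necessary condition when the cardinality constraint is inactive, and the borderline case in which $\psi$ is nonnegative but vanishes in some nonzero critical direction.
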